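\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,float,algorithm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ph{\varphi}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\bf Hidden Convexity and Linearly Convergent Newton-Type Methods for Quasiconvex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. Newton-type methods for quasiconvex functions usually deal with indefinite Hessians by regularizing them or by reverting to gradient steps. The resulting rates can be sublinear, and the limit need not be a minimizer. We show that convexity can instead be restored by averaging. For every smooth quasiconvex function, the mean of the Hessian along any uphill segment issuing from a nonstationary point is positive semidefinite on the tangent space at that point. This hidden convexity yields a Newton-type method whose subproblems are convex without regularization. On quasiconvex polynomials, each iteration reduces the optimality gap by a factor that depends only on the degree, and not on the dimension, the coefficients, or the starting point. On coercive real-analytic quasiconvex functions, the method converges linearly to the global minimizer whatever the Polyak--\L ojasiewicz--Kurdyka (PLK) exponent. Finally, a randomized implementation minimizes any coercive quasiconvex polynomial of fixed degree $p$ in $n$ variables to high accuracy with $n^{o(1)}$ Hessians and $n^{1/2-1/p+o(1)}$ gradients, up to logarithmic factors. For $p\ge4$, every deterministic method needs $\Omega(n)$ evaluations.}

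\section{Introduction}
Newton's method chooses its search direction by minimizing a model of the objective, and it works best when that model is convex. We study it for the problem
\begin{equation}\label{problem}
\text{minimize}\quad \ph(x)\quad\text{subject to }\;x\in\R^n,
\end{equation}
where $\ph$ is $\mathcal C^2$-smooth and {\em quasiconvex}, that is, has convex sublevel sets. If $\nabla^2\ph(x)$ is positive definite, the Newton direction at $x$ is a negative multiple of the solution of
\begin{equation}\label{classical}
\text{minimize}\quad \tfrac12\ip{\nabla^2\ph(x)z,z}\quad\text{subject to }\;\ip{\nabla\ph(x),z}=1.
\end{equation}
This problem is convex for every quasiconvex $\ph$, because the Hessian is positive semidefinite on $\nabla\ph(x)^\perp$. However, the curvature at one point may say very little about the shape of a sublevel set.

\medskip
Phat and Tran \cite{PT} recently proposed a line-search framework that avoids Hessian regularization. It evaluates the Hessian at an auxiliary point, takes a Newton step if this matrix is sufficiently positive definite, and takes a gradient step otherwise. They analyze it under the Polyak--\L ojasiewicz--Kurdyka (PLK) condition and under strong quasiconvexity. Three difficulties remain. First, the rate obtained is sublinear when the PLK exponent exceeds $1/2$. Second, the speed of the global phase depends on the conditioning of the problem. Third, under mere quasiconvexity the limit need not be a minimizer. For instance, on $3t^4+4t^3$ the hybrid gradient--Newton method with threshold at most $1$ keeps positive iterates positive, while the minimizer is $-1$.

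\medskip
One might try to remove these difficulties by composing $\ph$ with an increasing function that makes it convex. The consequences of such a transformation for Newton's method are studied in \cite{SBHTH}, but it has been known since de Finetti \cite{dF} that none need exist. Nearly linear local convergence at degenerate minimizers is available under special growth assumptions \cite{DDJ}. The general methods whose rates do not depend on conditioning are cutting-plane methods, which use on the order of $n$ gradients per digit of accuracy \cite{LSW}. Such methods are also the standard tool for quasiconvex polynomials \cite{HK} and even for convex polynomials \cite{SSW}. Iteration bounds that are sublinear in $n$ have been obtained for explicitly structured convex problems, such as certain quartics \cite{Bul} and $\ell_p$-regression \cite{JLS}.

\medskip
This paper removes all three difficulties for quasiconvex polynomials, and the first and third for analytic functions. We keep the idea from \cite{PT} of reading curvature at auxiliary points, but we place these points {\em uphill} and average the Hessian along the way. This amounts to replacing the quadratic form in \eqref{classical} by
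\begin{equation}\label{model}
F_x(z):=\int_0^1\frac{\ph(x+sz)-\ph(x)-s\ip{\nabla\ph(x),z}}{s^2}\,ds,
\qquad \nabla^2F_x(z)=\int_0^1\nabla^2\ph(x+sz)\,ds.
\end{equation}
Our results are the following.
\begin{itemize}
\item For every $\mathcal C^2$-smooth quasiconvex $\ph$ and every nonstationary $x$, the model $F_x$ is convex on each hyperplane $\ip{\nabla\ph(x),z}=r$ with $r\ge0$ (Theorem~\ref{hidden}). We are not aware of an earlier statement of this property.
\item On quasiconvex polynomials, the resulting method converges globally at a linear rate that depends only on the degree (Theorem~\ref{universal}).
\item On coercive real-analytic quasiconvex functions, it converges linearly to the global minimizer for every PLK exponent, even in the presence of other stationary points (Theorem~\ref{analytic}).
\item For polynomials of fixed degree $p$, it can be implemented with $n^{o(1)}$ Hessians and $n^{1/2-1/p+o(1)}$ gradients, up to logarithmic factors (Theorem~\ref{complexity}). This count includes the cost of the subproblems and improves on cutting-plane methods by more than a factor $\sqrt n$ for large $n$.
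\end{itemize}

Section~\ref{sec:scheme} proves hidden convexity and states the method, and Section~\ref{sec:linear} contains the convergence analysis. Section~\ref{sec:sub} shows how to solve the convex subproblems from sampled Hessians. The complexity bound is derived in Section~\ref{sec:complexity}, and Section~\ref{sec:conclusion} lists open questions.

\section{Hidden Convexity and a General Newton-Type Scheme}\label{sec:scheme}
We first fix some notation. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, balls are closed, and $a_+:=\max\{a,0\}$. The integer $p\ge2$ bounds the degree of our polynomials. The letters $c,C,C_0,\ldots$ denote positive constants that depend only on $p$, and the unnumbered ones may change from line to line. We often use that all norms on the univariate polynomials of degree at most $p$ are equivalent.

Let $\ph$ be $\mathcal C^1$-smooth and quasiconvex, and let $g:=\nabla\ph(x)\ne0$. The inequality $\ip{g,y-x}\le0$ holds on the open set $\{y\mid\ph(y)<\ph(x)\}$, so it is strict there. Hence $x$ minimizes $\ph$ on the half-space $\ip{g,y-x}\ge0$, and quasiconvexity gives
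\begin{equation}\label{uphill}
\ip{g,z}\ge0\quad\Longrightarrow\quad \psi_z(s):=\ph(x+sz)-\ph(x)\;\text{ is nondecreasing on }[0,\infty).
\end{equation}

\begin{Theorem}[\bf hidden convexity of quasiconvex functions]\label{hidden}
Let $\ph\colon\R^n\to\R$ be $\mathcal C^2$-smooth and quasiconvex, and let $F_x$ be given by \eqref{model}. The following assertions hold:
\begin{itemize}
\item[\bf(i)] If $g:=\nabla\ph(x)\ne0$, then $F_x$ is convex on $\{z\mid\ip{g,z}=r\}$ for every $r\ge0$.
\item[\bf(ii)] If $x$ is a global minimizer of $\ph$, then $F_x$ is convex on $\R^n$.
\end{itemize}
\end{Theorem}
\begin{proof}
For $t>0$, the set $\{z\mid\ph(x+z)\le\ph(x)+t\}$ is a closed convex neighborhood of the origin. Its Minkowski gauge $\mu_t$ is therefore convex, and $\psi_z(s)>t$ if and only if $s\mu_t(z)>1$. The integral of $s^{-2}$ over the set of such $s\in(0,1]$ equals $(\mu_t(z)-1)_+$. Integrating over $t>\eps\ge0$ and using Tonelli's theorem, we get
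$$
I_\eps(z):=\int_0^1\frac{(\psi_z(s)-\eps)_+}{s^2}\,ds=\int_\eps^\infty(\mu_t(z)-1)_+\,dt.
$$
Thus $I_\eps$ is convex. At a global minimizer we have $F_x=I_0$, which proves {\bf(ii)}.

To verify {\bf(i)}, let $\ip{g,z}=r>0$. By \eqref{uphill} and $\psi_z'(0)=r$, for small $\eps>0$ there is a unique $s_\eps\in(0,1)$ with $\psi_z(s_\eps)=\eps$, and $\eps/s_\eps\to r$ as $\eps\downarrow0$. Therefore
$$
I_\eps(z)=\int_{s_\eps}^1\frac{\psi_z(s)-rs}{s^2}\,ds-r\log s_\eps-\frac{\eps}{s_\eps}+\eps
=F_x(z)+r\log\frac r\eps-r+o(1).
$$
The divergent term is constant on the hyperplane, so $F_x$ is a pointwise limit of convex functions there. The case $r=0$ follows by continuity.
\end{proof}

\begin{Remark}[\bf the polynomial case]\label{polycase}\rm
If $\ph(x+z)=\sum_{j=0}^p\ph_j(z)$ with $\ph_j$ homogeneous of degree $j$, then
$$
F_x=\ph_2+\tfrac12\ph_3+\tfrac13\ph_4+\cdots+\tfrac1{p-1}\ph_p.
$$
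So a fixed reweighting of the Taylor expansion makes it convex on the uphill hyperplanes. Assertion {\bf(ii)} contains the theorem of \cite{AOPT} that quasiconvex forms of even degree are convex. The integrands in \eqref{model} are polynomials in $s$. By quadrature, the value, gradient, and Hessian of $F_x$ are obtained exactly from at most $p$ evaluations of the same kind for $\ph$, once $\ph(x)$ and $\nabla\ph(x)$ are known.
\end{Remark}

\begin{Example}\rm
The condition $r\ge0$ cannot be dropped. For the quasiconvex polynomial $\ph(a,b)=(a+b^2-1)^3$ we have $\nabla\ph(0)=(3,0)$ and
$$
\partial_b^2F_0(a,b)=6b^4+(9a-12)b^2+2(a^2-3a+3).
$$
As a quadratic in $b^2$, this has discriminant $33a^2-72a$. It is nonnegative for all $b$ if $a\ge0$, and it takes negative values for every $a<0$. Note that $\ph$ itself is nonconvex on the line $a=0$.
\end{Example}

Accordingly, our method finds its direction uphill and then searches the opposite way. Geometrically it is a relative of the method of parallel tangents \cite{SBK}. From now on $\ph$ has a global minimizer $\ox$, and we write $\Delta_k:=\ph(x^k)-\ph(\ox)$.

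\begin{algorithm}[H]
\caption{(Newton-type method with averaged Hessians)}\label{alg}
{\bf Input:} $x^0\in\R^n$ with $\nabla\ph(x^0)\ne0$. For $k=0,1,\ldots$, perform the following steps.

\smallskip
{\bf Step 1.} Set $\nu^k:=\nabla\ph(x^k)/\|\nabla\ph(x^k)\|$ and choose a finite nonempty set $\mathcal R_k\subset(0,\infty)$.

\smallskip
{\bf Step 2.} For each $r\in\mathcal R_k$, find a feasible approximate solution $z_r$ of the convex problem
\begin{equation}\label{sub}
\text{minimize}\quad F_{x^k}(z)\quad\text{subject to }\;\ip{\nu^k,z}=r.
\end{equation}

{\bf Step 3.} Choose $x^{k+1}$ with $\nabla\ph(x^{k+1})\ne0$ and
$$
\ph(x^k)-\ph(x^{k+1})\ge\tfrac12\sup\big\{\ph(x^k)-\ph(x^k-\tau z_r)\;\big|\;r\in\mathcal R_k,\ \tau\ge0\big\}.
$$
\end{algorithm}

Each $-z_r$ is a descent direction, and the mean value theorem provides a point as in Step~3 on the best of these rays. In particular $0<\Delta_{k+1}<\Delta_k$. We call iteration $k$ {\em admissible} if some $r\in\mathcal R_k$ satisfies
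\begin{equation}\label{adm}
r\le\ip{\nu^k,x^k-\ox}\le2r\quad\text{and}\quad F_{x^k}(z_r)\le\inf\{F_{x^k}(z)\mid\ip{\nu^k,z}=r\}+\Delta_k.
\end{equation}

\begin{Remark}[\bf on the admissibility condition]\rm
Condition \eqref{adm} can be enforced without knowing $\ox$. Suppose that the initial sublevel set has diameter at most $\varrho$ and that $\ph$ is $L$-Lipschitz on it. Since $\ph\ge\ph(x^k)$ on the tangent hyperplane at $x^k$, we have $\Delta_k/L\le\ip{\nu^k,x^k-\ox}\le\varrho$. As long as $\Delta_k\ge\eps$, it thus suffices to try $r=2^{-j}\varrho$ for $0\le j\le\lceil\log_2(L\varrho/\eps)\rceil$ and to solve \eqref{sub} to accuracy $\eps$. The infimum in \eqref{adm} is finite for polynomials by \eqref{compare} and for coercive functions by \eqref{coercive} below.
\end{Remark}

\section{Global Linear and Local Quadratic Convergence}\label{sec:linear}
The usual descent estimates are of no use near a stationary point that is not a minimizer, since the gradient is small there while the gap is not. We replace them by two lemmas. The first compares the model with the objective.

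\begin{Lemma}\label{comparelemma}
Let $\ph$ be a quasiconvex polynomial of degree at most $p$, let $g:=\nabla\ph(x)\ne0$, and let $\ip{g,z}\ge0$. Then
\begin{equation}\label{compare}
c\big(|F_x(z)|+\ip{g,z}\big)\le\ph(x+z)-\ph(x)\le C\big(F_x(z)_++\ip{g,z}\big).
\end{equation}
\end{Lemma}
\begin{proof}
By \eqref{uphill}, the coefficients of $\psi_z$ are bounded by $C\psi_z(1)$, which gives the first inequality. For the second, put $\mathcal F(\psi):=\int_0^1(\psi(s)-s\psi'(0))s^{-2}ds$. The polynomials of degree at most $p$ that are nondecreasing on $[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$ form a compact set. The continuous function $\mathcal F(\psi)_++\psi'(0)$ is positive on this set, because $\psi'(0)=0$ forces $\mathcal F(\psi)>0$. Hence it is at least $c$ there.
\end{proof}

The second lemma says that sublevel sets have no corners, even at stationary points.

\begin{Lemma}\label{corner}
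Let $Q\colon\R^2\to\R$ be real-analytic and quasiconvex with $Q(0)=0$. If $Q\ge0$ on both coordinate axes, then $Q\ge0$ on $\R^2$.
\end{Lemma}
\begin{proof}
Suppose that the open convex set $\Omega:=\{Q<0\}$ is nonempty. It misses the axes, so it lies in one open quadrant. The first nonzero homogeneous term $q$ of the Taylor series of $Q$ at $0$ is then nonnegative on the other three quadrants. Two of these are opposite, so $q$ has even degree, and hence $q\ge0$ everywhere. On the other hand, $Q(ty)\le0$ for $y\in\Omega$ and $t\in[0,1]$, so $q\le0$ on $\Omega$. Thus $q$ vanishes on a nonempty open set, a contradiction.
\end{proof}

We can now establish a rate that is independent of the dimension and of the data.

\begin{Theorem}[\bf universal linear rate for quasiconvex polynomials]\label{universal}
For every $p$ there is $\rho_p\in(0,1)$ with the following property. If $\ph$ is a quasiconvex polynomial of degree at most $p$, in any number of variables, with a minimizer $\ox$, then each admissible iteration of Algorithm~{\rm\ref{alg}} satisfies $\Delta_{k+1}\le\rho_p\Delta_k$.
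\end{Theorem}
\begin{proof}
We drop the index $k$, take $r$ from \eqref{adm}, and set
$$
g:=\nabla\ph(x),\quad z:=z_r,\quad u:=x-\ox,\quad\theta:=\ip{\nu,u}/r\in[1,2],\quad w:=u-\theta z.
$$
The polynomial $s\mapsto\ph(x+su)-\ph(x)$ takes values in $[-\Delta,0]$ on $[-1,0]$, so its coefficients are bounded by $C\Delta$. Hence $\ip{g,z}\le\ip{g,u}\le C\Delta$ and $F_x(u/\theta)\le C\Delta$. Since $u/\theta$ is feasible in \eqref{sub}, we get $F_x(z)\le C\Delta$, and \eqref{compare} yields
\begin{equation}\label{height}
\ph(x+z)-\ph(x)\le C\Delta.
\end{equation}
Consider the quasiconvex function of two variables
\begin{equation}\label{Q}
Q(a,b):=\frac{\ph(x+a\theta z+bw)-\ph(x)}{\Delta}.
\end{equation}
From $\ip{g,w}=0$, \eqref{uphill}, and Step~3 we obtain, for all $a,b\in\R$,
\begin{equation}\label{Qprop}
Q(0,0)=0,\quad Q(-1,-1)=-1,\quad Q(0,b)\ge0,\quad Q(a,0)\ge-2(1-\Delta_{k+1}/\Delta_k).
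\end{equation}
Moreover, \eqref{height} and quasiconvexity give $-1\le Q\le C$ on the fixed triangle with vertices $(0,0)$, $(1/2,0)$, and $(-1,-1)$.

If the theorem failed, there would be a sequence of polynomials and admissible iterations with $\Delta_{k+1}/\Delta_k\to1$. The corresponding bivariate polynomials $Q$ have degree at most $p$ and are uniformly bounded on the triangle, so a subsequence converges. By \eqref{Qprop}, the limit is a quasiconvex polynomial that vanishes at $0$, is nonnegative on both axes, and equals $-1$ at $(-1,-1)$. This contradicts Lemma~\ref{corner}.
\end{proof}

The same argument applies beyond polynomials. We use the growth condition
\begin{equation}\label{growthp}
\ph(x)-\ph(\ox)\ge\gamma\|x-\ox\|^p\quad\text{for all $x$ near $\ox$, with some }\gamma>0.
\end{equation}

\begin{Theorem}[\bf linear convergence for every PLK exponent]\label{analytic}
Let $\ph$ be coercive and quasiconvex, and suppose that one of the following holds:
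\begin{itemize}
\item[\bf(i)] $\ph$ is real-analytic.
\item[\bf(ii)] $\ph$ is $\mathcal C^p$-smooth, satisfies \eqref{growthp}, and has no stationary point other than $\ox$.
\end{itemize}
If all iterations of Algorithm~{\rm\ref{alg}} are admissible, then $\sup_k\Delta_{k+1}/\Delta_k<1$, and $\{x^k\}$ converges R-linearly to the unique global minimizer $\ox$.
\end{Theorem}
\begin{proof}
In case {\bf(i)} the minimizer is unique, since otherwise $\ph$ would be constant on a segment and hence on a line. The \L ojasiewicz inequality \cite[Section~6]{BM} bounds an analytic function locally from below, in absolute value, by a multiple of a power of the distance to its zero set. Thus \eqref{growthp} holds in both cases for some integer $p\ge2$, and it suffices to prove the assertion on $\Delta_k$.

Suppose that $\Delta_{k+1}/\Delta_k\to1$ along a subsequence, and define $g^k,z^k,u^k,\theta_k,Q_k$ as in the previous proof. Properties \eqref{Qprop} remain valid. We distinguish two cases.

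\medskip\noindent
{\bf Case 1:} $\inf_k\Delta_k>0$. The iterates are bounded, so $\ip{g^k,z^k}$ and $F_{x^k}(z^k)$ are bounded above by \eqref{adm}. By coercivity there is $\varrho\ge1$ such that $\ph(x^k+v)\ge\ph(x^k)+1$ for all $k$ and $\|v\|\ge\varrho$. Let $L$ bound the Hessian within distance $1$ of the iterates. For $\ip{g^k,z}\ge0$ and $\|z\|\ge\varrho$, splitting the integral \eqref{model} at $s=\|z\|^{-2}$ gives
\begin{equation}\label{coercive}
F_{x^k}(z)\ge\|z\|/\varrho-1-2\ip{g^k,z}\log\|z\|-L/2.
\end{equation}
Hence $\{z^k\}$ is bounded. Along a further subsequence, $Q_k$ converges to a function $Q$ of the form \eqref{Q} that is nonnegative on the axes and has $Q(-1,-1)=-1$. Under {\bf(i)} this contradicts Lemma~\ref{corner}. Under {\bf(ii)} the limit $x$ of the iterates is nonstationary, so $\partial_aQ(0,0)=\ip{\nabla\ph(x),x-\ox}/\Delta>0$, which contradicts $Q(\cdot,0)\ge0$.

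\medskip\noindent
{\bf Case 2:} $\Delta_k\to0$. Let $\delta_k\downarrow0$, and let $u^k$, $v^k$, $\tilde v^k$ all have norm $O(\delta_k^{1/p})$. By Taylor's formula at $\ox$, the functions
$$
(a,b)\mapsto\big(\ph(x^k+av^k+b\tilde v^k)-\ph(x^k)\big)/\delta_k
$$
differ from polynomials of degree at most $p$ by $o(1)$ in $\mathcal C^2$ on bounded sets. If they are uniformly bounded on a nonempty open set, a subsequence therefore converges locally in $\mathcal C^2$ to a polynomial. We use this observation three times, passing to subsequences each time. The required norm bounds come from \eqref{growthp}.

First take $\delta_k=\Delta_k$, $v^k=u^k$, and $\tilde v^k=0$. It follows that $\ip{g^k,u^k}$, $F_{x^k}(u^k/\theta_k)$, and $\ph(x^k+u^k/\theta_k)-\ph(x^k)$ are $O(\Delta_k)$. By \eqref{adm} and Theorem~\ref{hidden}, we have $F_{x^k}\le O(\Delta_k)$ on the segment $[u^k/\theta_k,z^k]$.

Next we show that $\ph(x^k+z^k)-\ph(x^k)=O(\Delta_k)$. Otherwise these segments contain points $v^k$ for which $\delta_k:=\ph(x^k+v^k)-\ph(x^k)$ satisfies $\delta_k\to0$ and $\delta_k/\Delta_k\to\infty$. The functions $(\ph(x^k+sv^k)-\ph(x^k))/\delta_k$ then converge in $\mathcal C^2[0,1]$ to some $\psi\ge0$ with $\psi(0)=\psi'(0)=0$, $\psi(1)=1$, and $\mathcal F(\psi)\le0$. This is impossible.

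Finally, the functions $Q_k$ are now uniformly bounded on the triangle used above, and $\|z^k\|=O(\Delta_k^{1/p})$. They converge to a polynomial, which again contradicts Lemma~\ref{corner}.
\end{proof}

\begin{Remark}[\bf strong quasiconvexity and quadratic convergence]\rm
A $\mathcal C^2$-smooth strongly quasiconvex function is coercive, satisfies {\bf(ii)} with $p=2$, and has $\nabla^2\ph(\ox)\succ0$; see \cite[Section~5]{PT}. Suppose in addition that its Hessian is Lipschitz near $\ox$. For $x$ near $\ox$, the model $F_x$ is uniformly strongly convex on a fixed ball around $0$, and $\nabla F_x(u/\theta)=\nabla\ph(x)/\theta+O(\|u\|^2)$. Hence \eqref{sub} has a strict local solution $z=u/\theta+O(\|u\|^2)$, which is its only solution by Theorem~\ref{hidden}. Then $x-\theta z=\ox+O(\|u\|^2)$. With exact subproblems and exact line searches, the method therefore either reaches $\ox$ or satisfies $\Delta_{k+1}=O(\Delta_k^2)$.
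\end{Remark}

\section{Solving the Convex Subproblems with Sampled Hessians}\label{sec:sub}
To turn Theorem~\ref{universal} into a complexity bound, we must solve \eqref{sub} cheaply. In this section we use a few Hessians at random points to find a norm in which a sublevel set of a convex polynomial is nearly round. This norm plays the role of the Lewis ellipsoid in $\ell_p$-regression \cite{JLS,Lew}, but it is computed without access to any representation of the polynomial. Below, $\xi$ is a standard Gaussian vector in $\R^n$, and $n^{o(1)}$ stands for $\exp(C(\log2n)^{2/3})$.

\begin{Lemma}\label{growth}
Let $\omega$ be a quasiconvex polynomial of degree at most $p$ with $\omega\ge\omega(0)=0$. For all $u,v\in\R^n$ and $t\in\R$ we have
\begin{gather*}
\omega(tv)\le C\max\{t^2,|t|^p\}\,\omega(v),\\
\omega(u+v)+|\ip{\nabla\omega(u),v}|+|\ip{\nabla^2\omega(u)v,v}|\le C\big(\omega(u)+\omega(v)\big).
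\end{gather*}
\end{Lemma}
\begin{proof}
The polynomial $t\mapsto\omega(tv)$ takes values in $[0,\omega(v)]$ on $[0,1]$ and has no constant or linear term. This gives the first bound. For $t\in[0,1]$ it follows that $0\le\omega(u+tv)\le\max\{\omega(2u),\omega(2tv)\}\le C(\omega(u)+\omega(v))$, which gives the second.
\end{proof}

\begin{Lemma}\label{proj}
Let $f$ be a convex polynomial of degree at most $p$, let $G:=\E\nabla^2f(\xi)$, and let $P$ be an orthogonal projector. Then
$$
\E\ip{\nabla^2f(\xi)P\xi,P\xi}\le p^2\tr(PG)\quad\text{and}\quad
\E f(\xi)-\E f(\xi-\tfrac12P\xi)\ge\frac{\tr(PG)}{2p^2}.
$$
\end{Lemma}
\begin{proof}
The polynomial $\chi(s):=\E f(\xi-P\xi+sP\xi)$ is even and convex, and Gaussian integration by parts gives $\chi'(1)=\tr(PG)$. Thus $|\chi'|\le\chi'(1)$ on $[-1,1]$, and Markov's polynomial inequality yields $\chi''\le p^2\chi'(1)$ there. At $s=1$ this is the first bound. The second follows from $\chi'\ge0$ on $[0,1]$ by integrating $\chi'(s)\ge(1-p^2(1-s))\chi'(1)$ over $[1-p^{-2},1]$.
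\end{proof}

Estimating the mean of a positive semidefinite matrix polynomial can require on the order of $n$ samples, as $\xi\xi^T$ shows. For Hessians, far fewer suffice. The martingale argument in Claim~2 below is adapted from Eldan's stochastic localization \cite{Eld}.

\begin{Proposition}[\bf concentration of sampled Hessians]\label{conc}
Let $f\ge0$ be a convex polynomial of degree at most $p$, and let $G:=\E\nabla^2f(\xi)$. Let $m\ge2+\log n$ be an integer, let $\eta\in(0,1)$, and let $\xi_1,\ldots,\xi_N$ be independent copies of $\xi$ with $N\ge Cm^{2p}\eta^{-2}$. With probability at least $1-2e^{-m}$,
\begin{equation}\label{good}
\Big\|\frac1N\sum_{j}\nabla^2f(\xi_j)-G\Big\|\le\eta\|G\|\quad\text{and}\quad\frac1N\sum_jf(\xi_j)\le2\,\E f(\xi).
\end{equation}
\end{Proposition}
\begin{proof}
We first prove two claims.

\medskip\noindent
{\bf Claim 1:} {\em The matrices $T_i:=\E\,\partial_i\nabla^2f(\xi)$ satisfy $\|\sum_iT_i^2\|\le2p^2m\|G\|^2$.}

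\medskip
Fix a unit vector $v$ and put $T:=\sum_iv_iT_i$. For any orthogonal projector $P$, integration by parts, the Cauchy--Schwarz inequality, and Lemma~\ref{proj} give
$$
|\tr(PT)|=|\E\ip{\nabla^2f(\xi)v,P\xi}|\le\ip{Gv,v}^{1/2}\big(p^2\tr(PG)\big)^{1/2}\le p\|G\|\sqrt{\rank P}.
$$
Hence the $j$th largest eigenvalue of $T$, and that of $-T$, is at most $p\|G\|/\sqrt j$. It follows that $\tr T^2\le2p^2(1+\log n)\|G\|^2$. By the symmetry of third derivatives, $\tr T^2=\sum_i\|T_iv\|^2$, which proves the claim.

\medskip\noindent
{\bf Claim 2:} {\em We have $(\E\|\nabla^2f(\xi)\|^m)^{1/m}\le Cm^{p-2}\|G\|$.}

\medskip
Let $B_t$ be a standard Brownian motion independent of $\xi$, and set $H_t:=\E_\xi\nabla^2f(B_t+\sqrt{1-t}\,\xi)\succeq0$. This is a martingale, polynomial in $(t,B_t)$, with $H_0=G$ and $dH_t=\sum_iT_{i,t}\,dB_t^i$, where $T_{i,t}:=\E_\xi\partial_i\nabla^2f(B_t+\sqrt{1-t}\,\xi)$. Applying Claim~1 to $f(B_t+\sqrt{1-t}\,\cdot)$ gives $\|\sum_iT_{i,t}^2\|\le4p^2m\|H_t\|^2$ for $t\le1/2$. By It\^o's formula, the drift of $\tr H_t^m$ is
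$$
\frac m2\sum_i\sum_{a=0}^{m-2}\tr\big(H_t^aT_{i,t}H_t^{m-2-a}T_{i,t}\big)
\le\frac{m^2}2\tr\Big(H_t^{m-2}\sum_iT_{i,t}^2\Big)\le Cm^3\tr H_t^m.
$$
The first inequality follows in an eigenbasis of $H_t$ from $x^ay^b+x^by^a\le x^{a+b}+y^{a+b}$ for $x,y\ge0$. The second uses $\|H_t\|^2\tr H_t^{m-2}\le n^{2/m}\tr H_t^m$ and $n^{1/m}\le e$. Gronwall's inequality now gives $(\E\|H_t\|^m)^{1/m}\le C\|G\|$ for $t\le m^{-2}$.

Put $U_\sigma:=\E_\xi\nabla^2f(\sigma\xi_1+\sqrt{1-\sigma^2}\,\xi)$, which has the law of $H_{\sigma^2}$. Odd moments of $\xi$ vanish, so $U_\sigma$ is a polynomial in $\sigma$ of degree at most $p-2$. Lagrange interpolation at equally spaced nodes in $[0,1/m]$ expresses $U_1=\nabla^2f(\xi_1)$ as a combination of $p-1$ such matrices with coefficients bounded by $Cm^{p-2}$. The claim follows by the triangle inequality.

\medskip
To conclude, write $|X|_m:=(\E\tr|X|^m)^{1/m}$. Independent centered symmetric random matrices satisfy $|\sum_jX_j|_m^2\le(m-1)\sum_j|X_j|_m^2$; see \cite[Section~4]{HNTW}. By Claim~2, the matrix error in \eqref{good} therefore has $L^m$-norm at most $Cm^pN^{-1/2}\|G\|$. The same argument applies to the scalars $f(\xi_j)$, since Gaussian hypercontractivity gives $(\E f(\xi)^m)^{1/m}\le Cm^{p/2}\E f(\xi)$; see \cite[Chapter~5]{Jan}. The tail bound from the $m$th moment yields \eqref{good}.
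\end{proof}

Now let $h\ge0$ be a convex polynomial of degree at most $p$ with $h(\oy)=0$, and put $\omega(v):=h(\oy+v)$. Suppose that a point $y$, a number $D>0$, and an invertible matrix $A$ satisfy
\begin{equation}\label{start}
h(y)\le D\quad\text{and}\quad\E h(y+A\xi)\le C_0D,
\end{equation}
where $C_0\ge1$ will be fixed later. Define
\begin{gather*}
b:=12p^2,\qquad \ell:=\lceil(\log2n)^{2/3}\rceil,\qquad M:=b^\ell,\qquad W:=2p^2C_0Mn,\\
f_A(z):=\frac{Mn}{D}\,h(y+Az),\qquad\mathcal E(A):=\E f_A(\xi),\qquad G(A):=\E\nabla^2f_A(\xi).
\end{gather*}
A {\em test with threshold $K$} computes the sample mean $\widehat G$ of Proposition~\ref{conc} for $f_A$ with $\eta=1/(4M^2)$. It returns the spectral projector $P$ of $\widehat G$ for the eigenvalues above $K$ and the {\em weight} $t:=\tr(P\widehat G)$. A {\em cut} replaces $A$ by $A(I-P/2)$. A cut may increase $\|G(A)\|$, and with it the sampling error. For this reason the following procedure is recursive.

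\begin{algorithm}[H]
\caption{(the procedure Round$(\lambda)$, which updates $A$)}\label{round}
If $\lambda\ge W$, return. Otherwise perform the following steps for $i=1,\ldots,\ell$.

\smallskip
{\bf Step 1.} Call Round$(M\lambda)$.

\smallskip
{\bf Step 2.} Make a test with threshold $b^i\lambda$, and let $t$ be its weight.

\smallskip
{\bf Step 3.} If $t>W^{1-i/\ell}$, make the cut and go back to Step~1. Otherwise pass to the next $i$.
\end{algorithm}

\begin{Lemma}\label{roundlemma}
Assume \eqref{start}, and assume that \eqref{good} holds at every test. Then {\rm Round}$(1)$ stops after at most $n^{o(1)}$ tests with a matrix $A'$ such that:
\begin{itemize}
\item[\bf(i)] $\E h(y+A'\xi)\le3D$, and $\omega(A'v)\le CD$ whenever $\|v\|\le n^{1/p}$.
\item[\bf(ii)] $\|(A')^{-1}v\|^2\le\|A^{-1}v\|^2+n^{1+o(1)}(\omega(v)/D)^{2/p}$ whenever $\omega(v)\le D$.
\end{itemize}
\end{Lemma}
\begin{proof}
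By Lemma~\ref{proj}, cuts never increase $\mathcal E$, and $\|G\|\le\tr G\le2p^2\mathcal E\le W$ at all times. We show by downward induction on $\lambda\in\{1,M,M^2,\ldots\}$ that Round$(\lambda)$ stops with $\|G\|\le2M\lambda$. This is clear for $\lambda\ge W$. For smaller $\lambda$, Step~1 and the induction hypothesis ensure that each test with threshold $K$ has $\|\widehat G-G\|\le\lambda/2\le K/2$. Since $\rank P\le t/K$, we get $\tr(PG)\ge t/2$. So a cut of weight $t$ lowers $\mathcal E$ by at least $t/(4p^2)$.

\medskip\noindent
{\bf Claim:} {\em Suppose that a test with threshold $K$ has weight $t$ and no cut is made. As long as the subsequent cuts have thresholds at least $bK$, their weights $t_j$ satisfy $\sum_jt_j\le8p^2t$.}

\medskip
These cuts replace $A$ by $AZ$ with $Z=\prod_j(I-P_j/2)$. The matrix $S:=(ZZ^T)^{1/2}$ satisfies $0\preceq I-S\preceq I$ and $\rank(I-S)\le\sum_j\rank P_j\le\sum_jt_j/(bK)$, and $Z\xi$ has the law of $S\xi$. At the given test we have $G\preceq P\widehat G+\frac32KI$. Convexity and integration by parts give
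$$
\frac1{4p^2}\sum_jt_j\le\E f_A(\xi)-\E f_A(S\xi)\le\tr\big(G(I-S)\big)\le t+\frac3{2b}\sum_jt_j.
$$
Since $3/(2b)=1/(8p^2)$, the claim follows.

\medskip
All cuts made while the index equals $i$, including those in nested calls, have thresholds at least $b^i\lambda$. Their total weight is at most $8p^2W^{1-(i-1)/\ell}$, by the claim if $i\ge2$ and by $4p^2\mathcal E\le2W$ if $i=1$. Hence one call executes Steps~1--2 at most $\ell(8p^2W^{1/\ell}+1)$ times. Its last test has weight at most $1$, so $P=0$ and $\|G\|\le2M\lambda$. This completes the induction. The depth of the recursion and the logarithm of the branching number are both at most $C(\log2n)^{1/3}$, which gives the bound on the number of tests.

To verify {\bf(i)}, note that $\|G(A')\|\le2M$ means $\|(A')^T\E\nabla^2h(y+A'\xi)A'\|\le2D/n$. Convexity and integration by parts then give $\E h(y+A'\xi)\le h(y)+2D\le3D$. For a unit vector $v$, put $\chi(s):=\E h(y+A'(\xi+sv))$. Integrating out the component of $\xi$ orthogonal to $v$, we can write $\chi''(s)=\E q(\ip{\xi,v}+s)$ with a univariate polynomial $q\ge0$ of degree at most $p-2$. As $\chi''(0)\le2D/n$, the coefficients of $q$ are bounded by $CD/n$. For $|s|\le n^{1/p}$ we thus have $\chi''(s)\le CDn^{-2/p}$, and so $\chi(s)+\chi(-s)\le CD$. Jensen's inequality yields $h(y+sA'v)\le CD$, and Lemma~\ref{growth} gives $\omega(sA'v)\le CD$.

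To verify {\bf(ii)}, note that $(I-P/2)^{-2}=I+3P$ and $P\preceq\widehat G$. So a cut increases $\|A^{-1}v\|^2$ by at most $3Mn/D$ times the mean of $\ip{\nabla^2h(\hat y)v,v}$ over the sample points $\hat y$. Lemma~\ref{growth}, applied to a multiple of $v$, gives
$$
\ip{\nabla^2h(\hat y)v,v}\le C\big(h(\hat y)+D\big)(\omega(v)/D)^{2/p}.
$$
By \eqref{good}, the mean of $h(\hat y)$ is at most $2C_0D$. Summing over the cuts proves {\bf(ii)}.
\end{proof}

Alternating this procedure with Nesterov's accelerated gradient method \cite{NesBook} gives the solver we need.

\begin{Proposition}[\bf solution of convex subproblems]\label{solver}
Let $f$ be a convex polynomial of degree at most $p$ with a minimizer $\oy$, let $h:=f-f(\oy)$, and let $\delta>0$. Suppose that we are given a ball with center $y^0$ and radius $\varrho$ that contains $\{h\le h(y^0)+\delta\}$, and an integer $J\ge1$ with $h\le2^J\delta$ on this ball. There are a number $R=n^{1/2-1/p+o(1)}$ and an algorithm that uses $n^{o(1)}J$ tests and $CRJ$ values and gradients of $f$. If \eqref{good} holds at every test, the algorithm returns a point $y$ with $h(y)\le\delta$ and a Euclidean norm $|\cdot|_*$ such that
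\begin{equation}\label{sandwich}
|v|_*\le1\Longrightarrow h(\oy+v)\le C\delta,\qquad h(\oy+v)\le\delta\Longrightarrow|v|_*\le R.
\end{equation}
\end{Proposition}
\begin{proof}
We run phases $j=0,\ldots,J$ with $D_j:=2^{J-j}\delta$. Phase $j$ starts from a point $y^j$ with $h(y^j)\le h(y^0)$ and a matrix that satisfy \eqref{start} for $D=D_j$. Initially we take $A=\varrho n^{-1/2}I$. This is allowed for large $C_0$, because $h(y^0+v)\le CD_0(1+\|v\|/\varrho)^p$.

Phase $j$ first calls Round$(1)$ to obtain $A_j$ and sets $|v|_j:=n^{-1/p}\|A_j^{-1}v\|$. If $\omega(v)\le D_j$ and $\|v\|\le2\varrho$, then Lemma~\ref{roundlemma}{\bf(ii)} gives
$$
\|A_j^{-1}v\|^2\le4n+n^{1+o(1)}\sum_{i\le j}2^{-2(j-i)/p}\le n^{1+o(1)},
$$
that is, $|v|_j\le R$. In particular $|y^j-\oy|_j\le R$. For $j=J$, this bound and Lemma~\ref{roundlemma}{\bf(i)} give \eqref{sandwich}, and we stop.

For $j<J$ we have to halve the gap. Rescale so that $D_j=1$ and $|\cdot|_j$ is the standard norm. With a constant $L\ge1$, put $\alpha:=1/(R\sqrt L)$ and $y_{-1}=y_0=v_0:=y^j$, and iterate
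$$
w_i:=(1-\alpha)y_i+\alpha v_i,\qquad y_{i+1}:=w_i-\frac{\nabla h(w_i)}L,\qquad v_{i+1}:=v_i-\frac{\nabla h(w_i)}{\alpha L}.
$$
Let $\Phi_i:=h(y_i)+\|v_i-\oy\|^2/(2R^2)$, so that $\Phi_0\le3/2$. We show by induction that $\Phi_{i+1}\le\Phi_i-\alpha h(y_i)$. The recursion implies $w_i=y_i+(1-\alpha)(y_i-y_{i-1})$, and the induction hypothesis gives $h(y_i),h(y_{i-1})\le3/2$. By Lemmas~\ref{growth} and \ref{roundlemma}{\bf(i)}, the gradient and Hessian of $h$ are therefore bounded on the unit ball around $w_i$ by a constant, which we take as $L$. Hence $h(y_{i+1})\le h(w_i)-\|\nabla h(w_i)\|^2/(2L)$, and convexity yields
$$
\Phi_{i+1}-\Phi_i\le h(w_i)-h(y_i)+\ip{\nabla h(w_i),(1-\alpha)y_i+\alpha\oy-w_i}\le-\alpha h(y_i).
$$
So the best of the first $\lceil3/\alpha\rceil$ points $y_i$ has $h\le1/2$, and we call it $y^{j+1}$.

In the original scale, Lemmas~\ref{growth} and \ref{roundlemma}{\bf(i)} give $\E h(y^{j+1}+A_j\xi)\le CD_j$ with $C$ independent of $C_0$. Thus \eqref{start} holds in the next phase if $C_0$ is large enough.
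\end{proof}

\section{Complexity Analysis for Quasiconvex Polynomials}\label{sec:complexity}
We now return to the nonconvex problem \eqref{problem}. The polynomial is accessed only through its values, gradients, and Hessians. As for cutting-plane methods, a ball that locates the solution is part of the input, and its quality enters the bound only through a logarithm.

\begin{Theorem}[\bf evaluation complexity sublinear in the dimension]\label{complexity}
Let $\ph$ be a quasiconvex polynomial of degree at most $p$ on $\R^n$, $n\ge2$, with a minimizer $\ox$. Suppose that we are given a nonstationary point $x^0$, numbers $D\ge\ph(x^0)-\ph(\ox)$ and $\kappa\ge2$, and a ball $\mathbb B$ centered at $x^0$ with
$$
\{\ph\le\ph(\ox)+D\}\subset\mathbb B\subset\{\ph\le\ph(\ox)+\kappa D\}.
$$
Let $\eps,\beta\in(0,1/2]$ and $\Lambda:=\log(1/\eps)+\log^2\kappa$. With probability at least $1-\beta$, a randomized implementation of Algorithm~{\rm\ref{alg}} finds $x$ with $\ph(x)-\ph(\ox)\le\eps D$ using
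$$
n^{\frac12-\frac1p+o(1)}\Lambda\;\text{ values and gradients}\qquad\text{and}\qquad n^{o(1)}\Lambda\log^{2p}(\Lambda/\beta)\;\text{ Hessians}.
$$
\end{Theorem}
\begin{proof}
Put $\omega(v):=\ph(\ox+v)-\ph(\ox)$. The implementation works in stages and updates $D$ and $\kappa$. Each stage starts with a nonstationary point $x$ and a Euclidean norm $|\cdot|$ such that
\begin{equation}\label{inv}
\omega(x-\ox)\le D,\qquad\{\omega\le D\}\subset\{v\mid|v|\le1\}\subset\{\omega\le\kappa D\}.
\end{equation}
By Lemma~\ref{growth}, this holds initially for $|v|:=\|v\|/\operatorname{diam}\mathbb B$ after multiplying $\kappa$ by a constant. We always use coordinates in which $|\cdot|$ is the standard norm, and we write $g:=\nabla\ph(x)$ and $\nu:=g/|g|$. Lemma~\ref{growth} and \eqref{inv} give
\begin{equation}\label{two}
\omega(v)\le C\kappa D\max\{|v|^2,|v|^p\}\;\text{ for all }v,\qquad\omega(v)\ge cD|v|^2\;\text{ for }|v|\ge1.
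\end{equation}
In particular, $\{\omega\le D/2\}$ contains the ball of radius $c/\kappa$ around $0$. Let $\mathcal R$ be the set of powers of $2$ in $[c/(2\kappa),1]$. Assume for now that \eqref{good} holds at every test.

\medskip\noindent
{\bf Claim 1:} {\em Let $r\in[0,1]$, and let $\delta$ be a constant multiple of $D$. Then Proposition~{\rm\ref{solver}} applies to $F_x$ on the hyperplane $\ip{\nu,z}=r$, with $y^0=r\nu$ and $J\le C\log\kappa$.}

\medskip
This restriction is a convex polynomial by Theorem~\ref{hidden}, and it can be evaluated as in Remark~\ref{polycase}. On the hyperplane, \eqref{compare} and \eqref{two} give $|F_x(z)|\le C\kappa D(1+|z|)^p$ and $\ip{g,z}=\ip{g,r\nu}\le C\kappa D$. If $F_x(z)\le F_x(r\nu)+\delta$, then \eqref{compare} yields $\ph(x+z)-\ph(x)\le C\kappa D$, and so $|z|\le C\kappa$ by \eqref{two}. We may thus take $\varrho=C\kappa$ and $2^J\le C\kappa^{p+1}$.

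\medskip\noindent
{\bf Claim 2:} {\em With $C\log\kappa$ such calls, we can find a new norm for which \eqref{inv} holds with $Cn^p$ in place of $\kappa$.}

\medskip
Compute $z_r$ to accuracy $D$ for every $r\in\mathcal R$. Let $\sigma:=\max\{|\ip{\nu,v}|\mid\omega(v)\le D\}\in[c/\kappa,1]$, and consider $r\in\mathcal R$ with $r\le\sigma\le2r$. A multiple $z'$ of the maximizing vector satisfies $\ip{\nu,z'}=r$ and $\omega(z')\le CD$. By Lemma~\ref{growth} and \eqref{compare}, we have $|F_x(z')|+\ip{g,z'}\le CD$, and hence
$$
\ph(x+z_r)-\ph(x)\le C_1D.
$$
This inequality can be checked. Let $z$ be the vector $z_r$ with the largest $r\in\mathcal R$ that satisfies it. Then $\ip{\nu,z}\ge\sigma/2$ and $\omega(z)\le CD$.

Write each $v\in\R^n$ as $v=az+w$ with $w\perp\nu$. If $\omega(v)\le D$, then $|a|\le2$ and $\omega(w)\le CD$, so $F_x(w)\le C_2D$ by \eqref{compare}. The function $F_x$ attains its minimum over $\nu^\perp$ at $0$. Claim~1 with $r=0$ and $\delta=C_2D$ therefore provides a norm $|\cdot|_*$ on $\nu^\perp$ that satisfies \eqref{sandwich} with $h=F_x$ and $\oy=0$. Define
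$$
|v|_{\rm new}^2:=\frac{a^2+|w|_*^2}{4+R^2}.
$$
We have just shown that $\omega(v)\le D$ implies $|v|_{\rm new}\le1$. Conversely, $|w|_*\le1$ implies $F_x(w)\le CD$, and hence $\omega(w)\le CD$ by \eqref{compare} and Lemma~\ref{growth}. The same lemma now gives $\omega(v)\le CR^pD\le Cn^pD$ whenever $|v|_{\rm new}\le1$. This proves the claim.

\medskip
A stage first changes the norm as in Claim~2. It then performs $\lceil\log2/\log(1/\rho_p)\rceil$ iterations of Algorithm~\ref{alg} with the updated set $\mathcal R$, solving the subproblems to accuracy $D/2$. As long as the gap exceeds $D/2$, the ball of radius $c/\kappa$ around $\ox$ lies in $\{\ph<\ph(x^k)\}$. Hence $c/\kappa\le\ip{\nu^k,x^k-\ox}\le1$, and the iteration is admissible. By Theorem~\ref{universal}, the stage ends with \eqref{inv} valid for $D/2$ and $2\kappa$.

We need $\lceil\log_2(1/\eps)\rceil$ stages. The sum of the numbers $J$ over all calls is at most $C(\log^2\kappa+\log^2n)$ in the first stage, with the input value of $\kappa$, and at most $C\log^2n$ in every later stage. This gives the stated number of values and gradients, and $n^{o(1)}\Lambda$ tests. Given the past, each test violates \eqref{good} with probability at most $2e^{-m}$. We take $m=\lceil C\log(n\Lambda/\beta)\rceil$ and abort if the above counts are exceeded. The failure probability is then at most $\beta$, and each test uses at most $CM^4m^{2p}$ Hessians.
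\end{proof}

\begin{Remark}[\bf on the need for randomization]\rm
For $p\ge4$, no deterministic method based on values, gradients, and Hessians has complexity sublinear in $n$. This follows from the standard chain construction \cite{ASS,NesTensor}. In an orthonormal basis chosen by an adversary, let
$$
\ph(x)=\frac14\sum_{i=1}^n(x_i-x_{i+1})^4-x_1,\qquad x_{n+1}:=0,\qquad x^0=0.
$$
Here $D=3n/4$, and $\kappa$ can be taken polynomial in $n$. At a point in the span of the first $j$ basis vectors, the value, gradient, and Hessian involve only the first $j+1$ of them. The adversary can thus keep the $k$th query in the span of the first $2k$ vectors. Every point with $x_n=0$ has gap at least $3/4$, so accuracy $\eps<1/n$ requires at least $n/2-1$ queries. In particular, this applies to every deterministic choice of auxiliary points in the framework of \cite{PT} that uses such information.
\end{Remark}

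\section{Concluding Remarks and Further Research}\label{sec:conclusion}
We have shown that every smooth quasiconvex function carries an explicit family of convex problems, obtained by averaging its Hessian along uphill segments. Using them in place of the Newton system gives a method without regularization that converges linearly to a global minimizer, also when that minimizer is degenerate or other stationary points are present. For polynomials, the rate depends only on the degree and the number of evaluations is sublinear in the dimension.

\medskip
Several questions remain. The constant $\rho_p$ comes from a compactness argument, and we do not know how it depends on $p$. We do not claim that the exponent $1/2-1/p$ is optimal. Theorem~\ref{universal} is independent of how the subproblems are solved, so faster methods for convex polynomials can be substituted for the one in Section~\ref{sec:sub}. That solver was designed for its worst-case bound and has not been tested numerically. Finally, it would be useful to find a counterpart of Theorem~\ref{hidden} for problems with quasiconvex constraints.

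\end{document}
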